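# When and how data augmentation causes epochwise double descent in kernel regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Epochwise double descent is usually explained by features that are learned at different speeds. In the standard fixed-feature models, however, the damage done by label noise can only grow with training time. We show that data augmentation changes this. We solve square-loss gradient flow for dot-product kernels, including neural tangent kernels, with spherical inputs, a linear teacher, independent label noise, and sample size proportional to the dimension. The augmentation belongs to a label-preserving class that contains local pixel shuffling. Without augmentation, the limiting test loss never has a double descent. As the augmentation strength tends to zero, a double descent of non-vanishing size remains exactly when the noise exceeds an explicit level $\sigma_1$. In this limit the second descent comes after the labels have been fitted, and its depth is at least proportional to the noise variance. At every nonzero strength, early stopping is needed exactly when the noise exceeds a second explicit level $\sigma_2$. Neither level depends on the ratio of dimension to sample size.

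## 1 Introduction

A network trained on noisy labels can get better, then worse, and then better again [1]. This epochwise double descent (EDD) makes it hard to know when to stop training, since a rising validation error may be temporary.

Stephenson and Lee [2] found that two noise levels organize the phenomenon. EDD appears above the first, and early stopping becomes preferable above the second. They reproduced this picture in a linear model by postulating that label noise affects only the directions with large eigenvalues. They motivated the postulate informally, and asked which noise model describes real training.

There is also a second difficulty. In their model, as in other fixed-feature models of EDD, the contribution of noise to the test loss never decreases (Proposition 1). A late descent can only be the learning of further signal, and it would be at least as deep with clean labels. These models cannot describe recovery from fitting the noise.

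We address both issues through data augmentation, which was used in the original experiments [1] but is absent from these models. A wrong label is drawn once and is shared by all views of its example. Differences between views therefore carry no label noise, and they are learned slowly when the augmentation is mild. We study this mechanism for square-loss kernel gradient flow, with spherical inputs, a linear teacher, proportional dimension and sample size, and the augmentations of Sec. 3. Our contributions are:

1. We find the limiting test loss and classification error at every fixed training time. A form of the noise model of [2] emerges from independent label noise (Sec. 4).
2. We obtain both critical noise levels in closed form. The onset of EDD is exact in the limit of weak augmentation, and the early stopping threshold is exact at every nonzero strength (Sec. 5).
3. We show that the test loss has no EDD when augmentation is absent or of maximal strength. Every intermediate strength can produce an arbitrarily high peak (Sec. 6).

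## 2 Related work

Exact learning curves for least-squares gradient flow are given in [3, 4]. Heckel and Yilmaz [5] explain EDD as a superposition of bias-variance tradeoffs on different time scales. Related analyses cover multi-scale features [6], random features and Gaussian covariates [7], and two-layer linear networks [8]. Our inputs are isotropic, and the second time scale comes from the training procedure.

The closest work is that of Boncoraglio and Zdeborová [9]. Using the kernel linearization of El Karoui [10], they solve kernel gradient flow with noisy labels and no augmentation, and find the boundary at which early stopping starts to improve the classification error. Our level $\sigma_1$ is their boundary, and our unaugmented curve is their solution started from zero. We show that with weak augmentation this level instead marks the onset of EDD, while the early stopping boundary moves to a higher level.

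The view of augmentation as feature averaging plus a variance penalty comes from [11, 12], and its effect on the optimization of linear models is studied in [13]. The risk of converged augmented estimators, including double descent in sample size, is studied in [14, 15, 16]. Uniform augmentation over a full group is equivalent to using an invariant kernel [17, 18]. A small penalty is known to cause a slow drift along the set of interpolators, an idea used to explain grokking [19]. We use the same separation of time scales. Our main task is to determine the shape of the resulting risk curve, which depends on two random matrices that do not commute.

## 3 Setup for training with augmentation

**Data.** The inputs $x_1,\dots,x_n$ are independent and uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. They form the rows of $X$. Let $P$ be a deterministic orthogonal projection of rank $d_c$, and let $P^\perp=I-P$. We call $Px$ the content of $x$ and $P^\perp x$ its style. We let $d\to\infty$ with
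$$d/n\to\lambda\in(0,\infty),\qquad d_c/d\to\gamma\in(0,1).$$
The teacher $\theta\sim\mathcal N(0,P/d_c)$ is independent of $X$. We allow two kinds of labels.

* *Gaussian noise:* $y_i=\langle\theta,x_i\rangle+\sigma\xi_i$, with independent standard normal $\xi_i$.
* *Flipped labels:* $y_i=\sqrt{1+\sigma^2}\,\varepsilon_i\operatorname{sign}\langle\theta,x_i\rangle$, where the independent signs $\varepsilon_i$ equal $-1$ with probability $p<1/2$, and $1+\sigma^2=\pi/(2(1-2p)^2)$. The prefactor only rescales the predictor.

**Augmentation.** A view $\tilde x$ is drawn from a law that depends only on the input $x$. Fix a strength $\eta\in[0,1]$, and put $\rho=\sqrt{1-\eta}$ and $\kappa=1-(1-\gamma)\eta$. For uniform $x$ we assume:

* **(A1)** $\tilde x$ is uniform on the sphere, and $P\tilde x=Px$.
* **(A2)** $\mathbb E[\tilde x\mid x]=Dx$, where $D=P+\rho P^\perp$.
* **(A3)** Two conditionally independent views satisfy $\langle\tilde x,\tilde x'\rangle/d\to\kappa$ in probability.

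The case $\eta=0$ is training without augmentation.

For an example, split the coordinates into patches of a fixed size $m\ge2$, and shuffle each patch uniformly and independently with probability $1-\rho$. Let $P$ average over each patch, so that $\gamma=1/m$. Then $\tilde x=\Pi x$ for a random permutation matrix with $P\Pi=P$ and $\mathbb E\Pi=D$. Moreover, $\langle \Pi x,\Pi'x\rangle/d$ concentrates around $\operatorname{tr}(\Pi^\top \Pi')/d$, which tends to $\kappa$. All three assumptions hold.

**Training.** The kernel is $h(\langle x,x'\rangle/d)$, where
$$h(u)=h_0+u+h_+(u),\qquad h_+(u)=\sum_{k\ge2}h_ku^k,\qquad h_k\ge0,\qquad 0<h_+(1)<\infty .$$
After rescaling time, this includes the neural tangent kernels [20] of fully connected ReLU networks with one or more hidden layers. Kernel gradient flow on the augmented square loss is
$$\partial_tf_t(x)=\frac dn\sum_{i=1}^n\mathbb E_{\tilde x_i}\Big[h\big(\langle x,\tilde x_i\rangle/d\big)\big(y_i-f_t(\tilde x_i)\big)\Big],\qquad f_0=0. \tag{1}$$
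Throughout, $d\to\infty$ is taken before any limit in $t$ or $\eta$.

We measure double descent of a curve $R$ by
$$\operatorname{Amp}(R)=\sup_{t_0<t_1<t_2<t_3}\min\{R(t_0)-R(t_1),\;R(t_2)-R(t_1),\;R(t_2)-R(t_3)\}_+ .$$
The curve *has EDD* if $\operatorname{Amp}(R)>0$. The following elementary fact is the obstruction mentioned in the introduction.

**Proposition 1.** *Consider square-loss gradient flow without augmentation, for any fixed kernel, training inputs, initial function and test distribution. Let the labels be $y^\circ+\sigma\xi$, where $\xi$ is centered and its covariance commutes with the Gram matrix. Then the expected test loss is $B(t)+\sigma^2V(t)$ with $V$ nondecreasing.*

*Proof.* In a common eigenbasis the noise coordinates are uncorrelated. A coordinate with Gram eigenvalue $\ell$ contributes a fixed nonnegative multiple of $(\int_0^te^{-v\ell}dv)^2$ to $V(t)$. ∎

This covers white noise as well as the noise model of [2].

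## 4 A solvable model of augmented training

Put
$$\lambda_c=\gamma\lambda,\qquad\lambda_s=(1-\gamma)\lambda,\qquad\delta=\lambda h_+(\kappa)>0 .$$
We use standard facts about the matrices $XPX^\top/n$ and $XP^\perp X^\top/n$, which differ from independent Wishart matrices by $o(1)$ in operator norm. Their norms are at most $(1+\sqrt\lambda)^2+o(1)$. The normalized trace of any polynomial in them converges in probability to $\tau$ of the same polynomial in $K_c$ and $K_s$ [21]. Here $K_c,K_s$ are freely independent Marchenko–Pastur operators with rates $\lambda_c,\lambda_s$, and $\tau$ is a faithful normal trace.

Define operators $T(t)$ and $U(t)$ by
$$T'=I-(\delta+K_c)T-\rho^2K_sU,\qquad U'=T'-\eta U,\qquad T(0)=U(0)=0. \tag{2}$$
With $Y=K_c+\lambda_c\sigma^2$, set
$$a=\frac{\tau(K_cT)}{\lambda_c},\qquad Q=\frac{\tau\big((TK_cT+\rho^2UK_sU)Y\big)}{\lambda_c},\qquad R_\eta=1-2a+Q. \tag{3}$$

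**Theorem 1.** *In the setting of Sec. 3, fix $t>0$ and let $(x,y)$ be a fresh example. For both kinds of labels, in probability,*
$$\mathbb E_{x,y}(f_t(x)-y)^2-\sigma^2\to R_\eta(t),$$
$$\Pr\nolimits_x\big(\operatorname{sign}f_t(x)\ne\operatorname{sign}\langle\theta,x\rangle\big)\to\mathcal E_\eta(t):=\tfrac1\pi\arccos\big(a(t)/\sqrt{Q(t)}\big).$$
*The mean squared error on the augmented training set converges to a limit that is at most $(1+\sigma^2)/(\delta t)$.*

We call $R_\eta$ the test loss. The proofs of all theorems are in the appendix.

The proof shows that on test points $f_t$ behaves like $\langle w,\cdot\rangle$, where $(w,b)$ follows gradient flow on
$$\tfrac12\big|\,y/\sqrt n-XDw/\sqrt n-\sqrt\delta\,b\,\big|^2+\tfrac\eta2|P^\perp w|^2. \tag{4}$$
The vector $b\in\mathbb R^n$ represents memorization by the nonlinear part of the kernel. Problem (4) has $n$ equations with noisy targets and $d-d_c$ equations with target zero.

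**Proposition 2.** *Let $0<\eta<\delta$. The Gram matrix of (4) has $n$ eigenvalues at least $\delta$ and $d-d_c$ eigenvalues in $(0,\eta]$. The noise vector $(\sigma\xi,0)$ has variance at most $\sigma^2\ell/\delta$ along a unit eigenvector with eigenvalue $\ell$.*

*Proof.* The design has full row rank. Its Gram matrix dominates $\operatorname{diag}(\delta I_n,0)$ and has lower right block $\eta I$. The eigenvalue claims follow from the min-max principle. The same domination gives $\delta|v_1|^2\le\ell$ for a unit eigenvector $(v_1,v_2)$. ∎

With weak augmentation, independent label noise thus couples almost entirely to the large eigenvalues, much as postulated in [2]. The difference is that the noise covariance no longer commutes with the Gram matrix. The slow modes can then cancel the effect of noise that the fast modes have already fitted.

## 5 Two critical noise levels govern the training curve

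Define
$$\sigma_1^2=h_+(1),\qquad \sigma_2(\eta)^2=\frac{h_+\big(1-(1-\gamma)\eta\big)}{\gamma}.$$
Neither depends on $\lambda$, and $\sigma_2(\eta)\uparrow\sigma_1/\sqrt\gamma$ as $\eta\downarrow0$.

**Theorem 2 (onset of EDD).** *Fix $h,\lambda,\gamma,\sigma$. There is an explicit smooth curve $S$ with $S(0)=R_0(\infty)$ such that*
$$\sup_{t\ge0}\big|R_\eta(t)-R_0(t)-S(\eta t)+S(0)\big|\to0\qquad\text{as }\eta\downarrow0. \tag{5}$$

*(a) If $\sigma\le\sigma_1$, then $R_0$ and $S$ are strictly decreasing, and $\operatorname{Amp}(R_\eta)\to0$.*

*(b) If $\sigma>\sigma_1$, then $R_0$ strictly decreases and then strictly increases, and $S'(0)<0$. Both $\operatorname{Amp}(R_\eta)$ and $\operatorname{Amp}(\mathcal E_\eta)$ stay bounded away from zero as $\eta\downarrow0$.*

*(c) If $\sigma\le\sigma_1/\sqrt\gamma$, then $S$ is strictly decreasing on $[0,\infty)$.*

*(d) There are $s_0,c>0$, independent of $\sigma$, such that $S(0)-S(s_0)\ge c\sigma^2$.*

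The peak in (b) occupies the times $1\ll t\ll1/\eta$, when the training error is already small by Theorem 1. By (5), the test loss does not return to the level of its first valley before a time of order $1/\eta$. Part (d) is the behavior that Proposition 1 rules out without augmentation.

**Theorem 3 (early stopping).** *Fix $h,\lambda,\gamma$ and any $\eta\in(0,1]$. The limit $R_\eta(\infty)$ exists.*

*(a) If $\sigma\le\sigma_2(\eta)$, then $R_\eta(t)>R_\eta(\infty)$ for every $t$.*

*(b) If $\sigma>\sigma_2(\eta)$, then $R_\eta(t)<R_\eta(\infty)$ for all large $t$.*

*(c) For all sufficiently large $\sigma$, the first local minimum of $R_\eta$ is its global minimum.*

For weak augmentation we obtain the following phase diagram, with the class names of [2].

| Noise | EDD in the limit $\eta\downarrow0$ | Early stopping helps | Class |
|---|---|---|---|
| $\sigma\le\sigma_1$ | no | no | NDD-NES |
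| $\sigma_1<\sigma<\sigma_1/\sqrt\gamma$ | yes | no | EDD-NES |
| $\sigma>\sigma_1/\sqrt\gamma$ | yes | yes | EDD-ES |

These results establish, in our setting, the three noise-dependent properties P1, P3 and P4 of [2]. Their property P2, which confines EDD to near-critical parameterization, does not carry over. Here EDD occurs for every $\lambda$, in models that may have infinitely many parameters.

As an example, the tangent kernel of a two-layer ReLU network without biases is
$$h(u)=\big(2u(\pi-\arccos u)+\sqrt{1-u^2}\big)/\pi,$$
so $\sigma_1^2=1-1/\pi$. With flipped labels and weak augmentation, EDD in the test loss sets in at $p\approx1.7\%$. If the shuffled patches have four pixels, early stopping becomes necessary at $p\approx17.5\%$.

## 6 Removing epochwise double descent by changing the augmentation

EDD requires the style directions to be fitted first and forgotten later. At $\eta=0$ they are never forgotten, and at $\eta=1$ they are never fitted. These are the only two strengths that always remove the effect.

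**Theorem 4.** *(a) If $\eta\in\{0,1\}$, then $R_\eta$ has no EDD, for any $h,\lambda,\gamma,\sigma$. It is strictly decreasing if $\sigma\le\sigma_1$ (for $\eta=0$) or $\sigma\le\sigma_2(1)$ (for $\eta=1$). Otherwise it strictly decreases and then strictly increases.*

*(b) Fix $h,\lambda$ and $\eta\in(0,1)$. There are $t_0,c>0$ such that, for every $\gamma$ and with $\sigma=\sigma_2(\eta)$,*
$$R_\eta(0)=1,\qquad R_\eta'(0)=-2,\qquad R_\eta(t_0)\ge c/\gamma,\qquad R_\eta(\infty)<1 .$$
*In particular EDD occurs for $\gamma<c$, and its peak is unbounded as $\gamma\to0$.*

## 7 Discussion and conclusion

We have shown that data augmentation alone can turn a test loss with one valley into one with two descents. During the ascent, the model fits label noise with linear features that affect test predictions. During the second descent, augmentation shrinks the weights on style directions, and the labels are fitted instead by the content directions and the nonlinear part of the kernel.

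This connects the two explanations contrasted in [2]. With weak augmentation the peak arrives as the training error becomes small, as the effective model complexity picture of [1] suggests. The descent that follows comes from slow and nearly noise-free modes, as proposed in [2]. Here these modes are the differences between views of the same example.

The results have several limits. They concern a fixed kernel and the square loss, and do not cover times that grow with $d$. Assumption (A2) treats all style directions alike, and (A3) generally excludes augmentations with only a few views, such as a single global flip. The onset $\sigma_1$ is exact only as $\eta\downarrow0$. For the classification error we prove EDD above $\sigma_1$, but not its absence below.

We report no experiments, and other mechanisms may also operate in deep networks. The theory suggests a direct test: weakening the augmentation should delay the second descent while leaving the first descent and the ascent nearly unchanged.

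## Appendix

Throughout, $M=\delta+K_c$ and $\nu=\lambda_c\sigma^2/\delta=\sigma^2/\sigma_2(\eta)^2$. Thus $Y=K_c+\nu\delta$.

### A.1 Spectral representation of the dynamics

This subsection applies to any bounded positive $K_c,K_s$, including finite matrices. Consider the block operators
$$A=\big[K_c^{1/2},\ \rho K_s^{1/2},\ \sqrt\delta\,\big],\qquad H=A^*A+\operatorname{diag}(0,\eta,0)\succeq0,$$
and the block column
$$u(t)=\big(-\sqrt\delta K_c^{1/2}T,\ -\rho\sqrt\delta K_s^{1/2}U,\ I-\delta T\big).$$
By (2), $Au=\sqrt\delta\,T'$, and hence $u'=-Hu$ with $u(0)=(0,0,I)$. So $I-\delta T(t)$ is the last diagonal block of $e^{-tH}$.

Let $\Omega$ be that block of the spectral measure of $H$, restricted to $(0,\infty)$. It is a compactly supported positive operator-valued measure of total mass at most $I$, and
$$\delta T(t)=\int(1-e^{-t\ell})\,\Omega(d\ell),\qquad U(t)=\int_0^te^{-\eta(t-v)}T'(v)\,dv. \tag{6}$$
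Therefore $T$ and $U$ are self-adjoint, and
$$0\preceq T'(t)\preceq\frac{1}{\delta t},\qquad 0\preceq U\preceq T\preceq\frac1\delta. \tag{7}$$

### A.2 Derivation of the limiting dynamics (Theorem 1)

**Step 1: labels.** Let $y^\circ=Xθ$. Given $X$, this is a centered Gaussian vector with covariance $C=XPX^\top/d_c$. We have $\|C\|=O_P(1)$ and $\max_i|C_{ii}-1|\to0$ in probability. For Gaussian noise,
$$\mathbb E[yy^\top\mid X]=C+\sigma^2I,\qquad \mathbb E[y\,y^{\circ\top}\mid X]=C. \tag{8}$$

For flipped labels, let $c_{ij}$ be the correlations of $y^\circ$. Given $X$,
$$\mathbb Ey_i^2=1+\sigma^2,\qquad \mathbb Ey_iy_j=\arcsin c_{ij}\ \ (i\ne j),\qquad \mathbb Ey_iy_j^\circ=C_{ij}/\sqrt{C_{ii}}.$$
Since $\sum_{i\ne j}c_{ij}^6=O_P(n^2/d^3)$, (8) again holds up to $o_P(1)$ in operator norm.

We draw two consequences for a linear map $\Gamma$ that depends only on $X$.

(i) If $\|\Gamma\|_{HS}=o_P(\sqrt n)$, then $|\Gamma y|/\sqrt n\to0$ in probability. This follows from $\|\mathbb E[yy^\top\mid X]\|=O_P(1)$.

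(ii) If $\Gamma$ is an $n\times n$ matrix with $\|\Gamma\|=O_P(1)$, then
$$\tfrac1ny^\top\Gamma y=\tfrac1n\operatorname{tr}\Gamma(C+\sigma^2)+o_P(1),\qquad \tfrac1ny^\top\Gamma y^\circ=\tfrac1n\operatorname{tr}\Gamma C+o_P(1).$$

To prove (ii), write $y_i=\psi(y_i^\circ,\xi_i)$ with independent standard normal $\xi_i$. If $\psi$ is Lipschitz, then $(y,y^\circ)$ is an $O_P(1)$-Lipschitz function of a standard Gaussian vector. The Gaussian Poincaré inequality then bounds the conditional variance of both forms by $O_P(1/n)$.

For flipped labels, approximate the bounded function $\psi$ in $L^2$ by Lipschitz functions, uniformly over $C_{ii}\in[1/2,2]$. This changes both forms by an arbitrarily small amount in conditional $L^1$. In either case the forms concentrate around their means, which are given by (8).

**Step 2: the kernel operator.** Let $\pi_i$ be the law of the views of $x_i$, and let $\mathcal H=\bigoplus_iL^2(\pi_i)$. Let $J:\mathbb R^n\to\mathcal H$ be the isometry onto functions that are constant in each summand. Define $\mathcal X:\mathbb R^d\to\mathcal H$ by $(\mathcal Xw)_i(\tilde x)=\langle w,\tilde x\rangle/\sqrt n$.

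By (1), the residuals $r_i=y_i-f_t$ satisfy $r(t)=e^{-t\mathcal K}Jy$, where
$$\mathcal K=\tfrac{dh_0}{n}J\mathbf 1\mathbf 1^\top J^*+\mathcal K',\qquad \mathcal K'=\mathcal X\mathcal X^*+\mathcal K_+ .$$
Here $\mathcal K_+\succeq0$ has integral kernel $(d/n)h_+(\langle\tilde x,\tilde x'\rangle/d)$.

A matrix $\tilde X$ with one view per row has the law of $X$, and $\mathcal X^*\mathcal X=\mathbb E[\tilde X^\top\tilde X/n\mid X]$. Jensen's inequality gives $\|\mathcal X\|=O_P(1)$.

Since $|h_+(u)|\le h_+(1)u^2$, independent uniform points satisfy
$$\mathbb E\,h_+(\langle x,x'\rangle/d)^2\le3h_+(1)^2/d^2. \tag{9}$$
So the off-diagonal blocks of $\mathcal K_+$ have total Hilbert–Schmidt norm $O_P(1)$. Each diagonal block has operator norm at most $(d/n)h_+(1)$, and by (A3) its kernel tends to $\delta$ in mean square. Hence
$$\|\mathcal K'\|=O_P(1),\qquad\|\mathcal K_+-\delta JJ^*\|_{HS}=o_P(\sqrt n).$$

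The resolvents $(1+t\mathcal K)^{-1}$ and $(1+t\mathcal K')^{-1}$ differ by an operator of rank at most one and norm at most one. The function $u\mapsto e^{1-1/u}$ is 2-Lipschitz on $(0,1]$. A Lipschitz function of self-adjoint operators has the same Lipschitz constant in Hilbert–Schmidt norm, as one sees by expanding in the two eigenbases. Thus $\|e^{-t\mathcal K}-e^{-t\mathcal K'}\|_{HS}\le2$.

With $\mathcal K^\circ=\mathcal X\mathcal X^*+\delta JJ^*$, Duhamel's formula now gives, uniformly for bounded $t$,
$$\|e^{-t\mathcal K}-e^{-t\mathcal K^\circ}\|_{HS}=o_P(\sqrt n). \tag{10}$$

**Step 3: only the linear part matters on test points.** Put $\alpha(t)=\int_0^tr(v)\,dv$. It is a linear function of $y$ with operator norm at most $t$. The three parts of $h$ give
$$f_t(x)=f^{(0)}(t)+\langle w,x\rangle+f^{+}_t(x),\qquad w=\mathcal X^*\alpha/\sqrt n .$$

We have $f_t^+(x)=(d/n)\langle k_x,\alpha\rangle$ with $k_x=h_+(\langle x,\cdot\rangle/d)$. By (9), $\mathbb E\|k_x\|^2=O(n/d^2)$. Together with $\|\mathbb E[yy^\top\mid X]\|=O_P(1)$, this gives $\mathbb E[f_t^+(x)^2\mid X]=O_P(1/n)$.

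The constant part satisfies
$$\partial_tf^{(0)}=dh_0\,(q-f^{(0)}),\qquad q(t)=\tfrac1n\langle J\mathbf 1,Jy-\mathcal K'\alpha(t)\rangle .$$
Here $q=v^\top y/n$ for a vector $v$ depending only on $X$, with $|v|\le\sqrt n(1+t\|\mathcal K'\|)$. So $\mathbb E[q^2\mid X]=O_P(1/n)$ uniformly for bounded $t$. The value $f^{(0)}(t)$ is an integral of $q$ against a positive weight of mass at most one, so it obeys the same bound.

We conclude that $\mathbb E_x(f_t(x)-\langle w,x\rangle)^2\to0$ in probability.

**Step 4: reduction to (4).** By (10) and (i), we may replace $\mathcal K$ by $\mathcal K^\circ$ when computing $w$ and $J^*r/\sqrt n$. By (A2),
$$J^*\mathcal X=XD/\sqrt n,\qquad \mathcal X^*\mathcal X=DX^\top XD/n+N,\qquad N=\tfrac1n\sum_i\operatorname{Cov}(\tilde x_i\mid x_i).$$
Put $b=\sqrt{\delta/n}\,J^*\alpha$, so that $r=Jy-\sqrt n\,\mathcal Xw-\sqrt{\delta n}\,Jb$. Differentiating $w$ and $b$ shows that they follow gradient flow on (4), with the penalty replaced by $\frac12w^\top Nw$.

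By (A1) and (A2), $\mathbb EN=I-D^2=\eta P^\perp$. Also,
$$\mathbb E\|\operatorname{Cov}(\tilde x\mid x)\|_{HS}^2=\mathbb E\langle\tilde x-Dx,\tilde x'-Dx\rangle^2\le\mathbb E(\langle\tilde x,\tilde x'\rangle-\kappa d)^2=o(d^2).$$
The inequality holds because centering in each view is an orthogonal projection in $L^2$, and the last step is (A3). By independence, $\mathbb E\|N-\eta P^\perp\|_{HS}^2=o(n)$. Duhamel's formula and (i) let us replace $N$ by $\eta P^\perp$.

**Step 5: the limit.** Let $T_n,U_n$ solve (2) with the finite matrices in place of $K_c,K_s$. Substitution shows that gradient flow on (4) gives
$$w=\tfrac1n\big(PX^\top T_n+\rho P^\perp X^\top U_n\big)y,\qquad b=\sqrt{\delta/n}\,T_ny,\qquad J^*r=T_n'y .$$
The matrices $T_n,U_n$ are power series in the two Gram matrices, uniformly convergent on norm-bounded sets. Their normalized traces therefore converge. By (ii), $\langle w,\theta\rangle\to a$ and $|w|^2\to Q$.

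For a fresh example, given $\theta$, both kinds of labels satisfy $\mathbb Ey^2\to1+\sigma^2$ and $|\mathbb E[yx]-\theta|\to0$. With Step 3 this gives the test loss.

The classification error of $\langle w,\cdot\rangle$ is the angle between $w$ and $\theta$, divided by $\pi$. We have $|\theta|\to1$ and $Q\ge a^2>0$, and $\langle w,x\rangle/|w|$ has bounded density. So $f_t$ has the same limiting error.

Finally, the training error is $y^\top J^*e^{-2t\mathcal K}Jy/n$. It tends to $\tau(T'(2t)Y)/\lambda_c$, which (7) bounds as claimed. ∎

### A.3 Derivation of the curves at the extreme strengths (Theorem 4a)

Let $\eta=0$ and $K=K_c+K_s$. Then $U=T=(1-e^{-t(\delta+K)})/(\delta+K)$. Rotation invariance gives $\tau(K_c\varphi(K))=\gamma\,\tau(K\varphi(K))$ for continuous $\varphi$. By the Marchenko–Pastur law,
$$\tau(K\varphi(\delta+K))=\lambda\int\varphi\,d\mu,$$
where $\mu$ is the probability measure with density proportional to $\sqrt{(u_+-u)(u-u_-)}$ and $u_\pm=\delta+(1\pm\sqrt\lambda)^2$.

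With $T_t(u)=(1-e^{-tu})/u$ and $\beta=\lambda\sigma^2-\delta=\lambda(\sigma^2-\sigma_1^2)$, we get
$$a=\int T_t\,d\mu,\qquad Q=\int(u+\beta)T_t^2\,d\mu. \tag{11}$$
Writing $L(t)=\int e^{-tu}d\mu$ and differentiating,
$$\tfrac12R_0'(t)=\beta\int_t^{2t}L(v)\,dv-L(2t)=L(2t)\Big[\beta t\int_1^2\frac{L(ct)}{L(2t)}\,dc-1\Big].$$
This is negative if $\beta\le0$.

Now let $\beta>0$. The density of $v=\log u$ under $\mu$ is log-concave, because $\log(u_+-e^v)$ and $\log(e^v-u_-)$ are concave. The function $\exp(-e^{s+v})$ is jointly log-concave in $(s,v)$. Marginals of log-concave functions are log-concave [23], so $\log L(e^s)$ is concave in $s$.

For $c\in[1,2]$, the ratio $L(ct)/L(2t)\ge1$ is therefore nondecreasing in $t$. The bracket increases strictly from $-1$ to $\infty$, and $R_0'$ changes sign exactly once.

For $\eta=1$, the operator $K_s$ drops out of (2) and (3). The same calculation applies with $K_c,\lambda_c$ in place of $K,\lambda$, and $\beta=\lambda_c(\sigma^2-\sigma_2(1)^2)$. ∎

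### A.4 Derivation of the early stopping threshold (Theorems 3 and 4b)

For $\eta=1$, Theorem 3(a,b) follows from A.3. Let $0<\eta<1$. Taking Laplace transforms in (2) and using (6) gives, for $z>0$,
$$\mathcal G(z):=\frac1\delta\int\frac{\ell}{z+\ell}\,\Omega(d\ell)=(z+M+\zeta K_s)^{-1},\qquad\zeta=\frac{\rho^2z}{z+\eta}. \tag{12}$$
Letting $z\downarrow0$ shows that $\Omega$ has total mass $\delta M^{-1}$. Hence
$$\Delta(t):=M^{-1}-T(t)=\frac1\delta\int e^{-t\ell}\,\Omega(d\ell)\succeq0 .$$

Let $R_*$ be the value of the test loss (3) at $T=M^{-1}$, $U=0$. Expanding (3) and using $I-M^{-1}Y=(1-\nu)\delta M^{-1}$ gives
$$\lambda_c(R_\eta-R_*)=2(1-\nu)\delta\,\tau(K_cM^{-1}\Delta)+\tau(\Delta K_c\Delta Y)+\rho^2\tau(UK_sUY). \tag{13}$$
The last two terms are nonnegative. We show that they decay faster than the trace in the first term.

Define positive measures $\omega_c=\tau(K_c\Omega)$ and $\omega_s=\tau(K_s\Omega)$, and put $g=\tau(\mathcal G)$, $g_c=\tau(K_c\mathcal G)$, $g_s=\tau(K_s\mathcal G)$. For $z>0$,
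$$g_c=\frac{\lambda_cg}{1+g},\qquad g_s=\frac{\lambda_sg}{1+\zeta g},\qquad(z+\delta)g+g_c+\zeta g_s=1. \tag{14}$$
The first two are the standard Marchenko–Pastur identities, obtained by applying the Sherman–Morrison formula to each column of the data matrix [22]. The third follows from (12). In particular, $\omega_c$ and $\omega_s$ are nonzero.

**Lemma.** *Let $\ell_*=\inf\operatorname{supp}\omega_c$. Then $0<\ell_*\le\eta$ and $\omega_s((0,\ell_*))=0$.*

*Proof.* The inverse in (12) is analytic near $z=0$ and self-adjoint for real $z$. Stieltjes inversion gives $\ell_*>0$.

On the half-plane $\operatorname{Re}z>-\ell_*$, the function $g_c$ is analytic, and it is positive at real points. The formulas
$$1/g=\lambda_c/g_c-1,\qquad g_s=\lambda_s/(1/g+\zeta)$$
extend $g$ and $g_s$ meromorphically to this half-plane. The identities (14) persist, and $1/g$ is finite at real points.

Suppose $g_s$ has a pole at $z_0\in(-\ell_*,0)$. Then $\zeta(z_0)=-1/g(z_0)$ is finite. It is also nonzero, because $\rho>0$ and $z_0\ne0$. So $g(z_0)$ is finite, and the third identity in (14) makes $g_s(z_0)$ finite. This is a contradiction.

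Thus $g_s$ is analytic and real on $(-\ell_*,0)$, and Stieltjes inversion gives $\omega_s((0,\ell_*))=0$. The integral formula for $g_s$ then holds on the whole half-plane, so $g_s>0$ on $(-\ell_*,\infty)$. If $\ell_*>\eta$, the pole of $\zeta$ would give $g_s(-\eta)=0$, which is impossible. ∎

Since $\tau$ is faithful, $K_c^{1/2}\Omega$ and $K_s^{1/2}\Omega$ both vanish on $(0,\ell_*)$. So $\|K_c^{1/2}\Delta(t)\|$ and $\|K_s^{1/2}T'(t)\|$ are $O(e^{-\ell_*t})$. By (6) and $\ell_*\le\eta$, also $\|K_s^{1/2}U(t)\|=O(te^{-\ell_*t})$. The last two terms of (13) are therefore $O((1+t)^2e^{-2\ell_*t})$.

The first term tends to zero as well, so $R_\eta(\infty)=R_*$. On the other hand, for some $c>0$ and all $t$,
$$\delta\,\tau(K_cM^{-1}\Delta)\ge\frac1{\|M\|}\int e^{-t\ell}\,\omega_c(d\ell)\ge c\,e^{-3\ell_*t/2}.$$

If $\nu>1$, the first term of (13) is negative and eventually dominates. This proves Theorem 3(b).

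If $\nu\le1$, all terms are nonnegative, and
$$\tau(\Delta K_c\Delta Y)\ge\tau\big((K_c^{1/2}\Delta K_c^{1/2})^2\big)\ge\tau(K_c\Delta)^2>0 .$$
This proves Theorem 3(a).

**Large noise.** For any $\eta$, write $R_\eta=B+\sigma^2V$. Here $B\ge0$ is the noiseless test loss and $V=\tau(TK_cT+\rho^2UK_sU)$. Both $T$ and $U$ equal $tI+O(t^2)$. Hence $R_\eta(0)=1$, $R_\eta'(0)=-2$ and $V''(0)>0$.

Choose $t_0$ so that $V''>0$ on $[0,t_0]$ and $T(t_0)\succeq t_0/2$. Since $T$ is increasing, $V(t)\ge\lambda_ct_0^2/4$ for $t\ge t_0$. For large $\sigma$, the curve $R_\eta$ is thus strictly convex on $[0,t_0]$ and exceeds 1 on $[t_0,\infty)$. This proves Theorem 3(c).

**High peaks.** The coefficients of (2) are bounded uniformly in $\gamma$. So there is a $t_0$, independent of $\gamma$, with $T(t_0),U(t_0)\succeq t_0/2$, and then $V(t_0)\ge\rho^2\lambda t_0^2/4$. Since $\sigma_2(\eta)^2\ge h_+(1-\eta)/\gamma$, we get $R_\eta(t_0)\ge c/\gamma$ at $\sigma=\sigma_2(\eta)$. Theorem 3(a) gives $R_\eta(\infty)<R_\eta(0)=1$. This proves Theorem 4(b). ∎

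### A.5 Derivation of the weak augmentation limit (Theorem 2)

**Separation of time scales.** Let $G=(M+\rho^2K_s)^{-1}$, and note that $\delta\ge\lambda h_+(\gamma)>0$ for all $\eta$. Error terms below are in operator norm and uniform in $t\ge0$. Differentiating (2) gives $T''=-G^{-1}T'+\eta\rho^2K_sU$. By (7),
$$T'(t)=e^{-tG^{-1}}+O(\eta).$$

Put $Z=U+GT'$. Then $Z(0)=G$ and
$$Z'=-\eta GMU=-\eta GMZ+\eta GMG\,T' .$$
The operator $GM$ is similar to the positive invertible operator $M^{1/2}GM^{1/2}$. Thus $\|e^{-sGM}\|\le Ce^{-cs}$, with constants independent of $\eta$. Since $\|T'(v)\|\le e^{-\delta v}+O(\eta)$, variation of constants gives $Z=e^{-\eta tGM}G+O(\eta)$.

By the same exponential bounds, replacing $(\delta,\rho)$ by their values at $\eta=0$ costs $o(1)$. From now on, $\delta,M,G,\nu$ denote the values at $\eta=0$. We have shown that
$$U=e^{-\eta tGM}G-Ge^{-tG^{-1}}+o(1),\qquad T=M^{-1}\big(I-K_sU-e^{-tG^{-1}}\big)+o(1).$$

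For $t\le\eta^{-1/2}$, both are within $o(1)$ of the unaugmented solution $G(I-e^{-tG^{-1}})$. For $t\ge\eta^{-1/2}$, they are within $o(1)$ of $\bar U(\eta t)$ and $\bar T(\eta t)$, where
$$\bar U(s)=e^{-sGM}G,\qquad\bar T(s)=M^{-1}\big(I-K_s\bar U(s)\big).$$
Define $\bar a$, $\bar Q$ and $S=1-2\bar a+\bar Q$ by inserting $\bar T,\bar U$ and $\rho=1$ into (3). Since $\bar T(0)=\bar U(0)=G$, we get $S(0)=R_0(\infty)$, and (5) follows.

**Monotonicity of the slow curve.** Put
$$W=M^{-1/2}K_sM^{-1/2},\qquad E_s=(1+W)^{-1}e^{-s(1+W)^{-1}},\qquad F_s=WE_s,\qquad\Psi=K_cM^{-1}.$$
Then $0\preceq\Psi\preceq I$, and
$$\bar U=M^{-1/2}E_sM^{-1/2},\qquad M^{-1}-\bar T=M^{-1/2}F_sM^{-1/2},\qquad \Theta:=M^{-1}Y=\nu+(1-\nu)\Psi .$$
Identity (13) is algebraic, so it applies to $\bar T,\bar U$. It becomes
$$\lambda_c(S-R_*)=2(1-\nu)\,\tau\big(\Psi(I-\Psi)F_s\big)+(1-\nu)\,\tau\big((\Psi^{1/2}F_s\Psi^{1/2})^2\big)+\nu\,\tau(\Psi F_s^2)+\tau(\Theta WE_s^2).$$

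The operators $F_s$, $F_s^2$ and $WE_s^2$ are positive functions of $W$ that decrease in $s$. The trace of a product of two positive operators is nonnegative. Hence for $\nu\le1$, each of the four terms has a nonpositive derivative.

The derivative of the last term is at most $-c(s)\,\tau(\Theta W)$ for some $c(s)>0$. Since $\Theta\succeq\Psi$, freeness gives
$$\tau(\Theta W)\ge\tau(K_sK_cM^{-2})=\lambda_s\,\tau(K_cM^{-2})>0 .$$
So $S'<0$ whenever $\nu=\gamma\sigma^2/\sigma_1^2\le1$, which proves (c). Together with A.3 and (5), it also proves (a).

**The noise term decreases.** Write $S=\bar B+\sigma^2\bar V$, where $\bar V=\tau(\bar TK_c\bar T+\bar UK_s\bar U)$. The case $\nu=0$ above gives $\bar B'<0$. We have $\bar U'(0)=-GMG$ and $\bar T'(0)=GK_sG$. Therefore
$$\bar V'(0)=2\operatorname{Re}\big[\tau(K_cGK_sG^2)-\tau(K_sGK_cG^2)\big]-2\delta\,\tau(K_sG^3)=-2\delta\,\tau(K_sG^3)<0,$$
because the two traces in brackets are complex conjugates. So $S'(0)<0$ for every $\sigma$. Choosing $s_0$ with $\bar V(s_0)<\bar V(0)$ proves (d).

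Let $\sigma>\sigma_1$. By A.3, $R_0$ decreases to a minimum at some $t_1>0$ and then increases. Evaluate (5) at the times $0$, $t_1$, $\eta^{-1/2}$ and $s_0/\eta$. The four values tend to $1$, $R_0(t_1)$, $S(0)$ and $S(s_0)$, and
$$1>R_0(t_1),\qquad R_0(t_1)<S(0),\qquad S(0)>S(s_0).$$
This proves (b) for the test loss.

### A.6 Derivation of double descent in the classification error (Theorem 2b)

Let $\sigma>\sigma_1$, so that $\beta>0$ in (11). The classification error is a decreasing function of $a/\sqrt Q$.

We first treat $\eta=0$, where the late ascent is already known from [9]. Put
$$v_t(u)=(u+\beta)T_t(u),\qquad q_t(u)=\partial_t\log T_t(u)=\frac{u}{e^{tu}-1}.$$
Under the probability measure proportional to $T_t\,d\mu$,
$$\frac{d}{dt}\log\frac a{\sqrt Q}=-\frac{\operatorname{Cov}(q_t,v_t)}{\mathbb Ev_t}.$$

The function $q_t$ is strictly decreasing in $u$. Uniformly on the support of $\mu$, we have $\partial_uv_t=t+O(t^2)$ as $t\to0$, and $\partial_uv_t\to-\beta/u^2$ as $t\to\infty$. By Chebyshev's covariance inequality, $\mathcal E_0$ strictly decreases for small $t$ and strictly increases for large $t$. It therefore attains its minimum at some $t_1\in(0,\infty)$. This minimum lies strictly below $\mathcal E_0(\infty)$, and below $\mathcal E_0(t_0)$ for small $t_0$.

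At the start $s=0$ of the slow phase,
$$\bar Q-\bar a=\beta\int u^{-2}d\mu>0,\qquad\bar a'=\frac{\tau(K_cGK_sG)}{\lambda_c}\ge0,\qquad\bar Q'<2\bar a',$$
where the last inequality is $S'(0)<0$. It follows that
$$2\bar a'\bar Q-\bar a\bar Q'>2\bar a'(\bar Q-\bar a)\ge0 .$$
So $\bar a^2/\bar Q$ strictly increases on some interval $[0,s_1]$.

The approximations of $T$ and $U$ in A.5, at the times $t_0$, $t_1$, $\eta^{-1/2}$ and $s_1/\eta$, now give $\liminf_{\eta\downarrow0}\operatorname{Amp}(\mathcal E_\eta)>0$. ∎
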